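# The Memory Cost of Reconstruction Hardness in Partially Private Diffusion Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiparty training becomes cheaper when only the first layers of a network are secret-shared. Nguyen, Ren, Nie and Trieu (PoPETs 2025) argue that three such layers make data reconstruction hard, and they extend this claim to diffusion models. We ask how much protection *any* private network can give in their diffusion protocol, allowing unlimited depth, secret keys and an arbitrary training rule.

We answer this asymptotically for $n$ Gaussian records in dimension $d$, sampled with replacement at a signal-to-noise ratio $\gamma\to0$. The training loss is assumed to be within a constant factor of that obtained by guessing zero for the record. If $\gamma d$ is below $2\log n$ by a constant factor, a passive server reconstructs almost all records in polynomial time, whatever the network. If it is above by a constant factor, each protected record costs
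$$B^*=-\tfrac d2\log\big(1-\tfrac{2\log n}{\gamma d}\big)$$
nats of memorized information. A network that stores $B$ nats per record protects at most a fraction $\min\{1,B/B^*\}$ of the records, and an explicit network attains this fraction over a polynomial range of training lengths. In this setting, hiding the data requires memorizing it. We also give an attack bound for non-Gaussian laws that satisfy a transport inequality, and a non-asymptotic bound for arbitrary datasets at very high noise.

## Keywords

secure machine learning, multiparty computation, diffusion models, data reconstruction, memorization

## 1 Introduction

**Background.** Running a whole training algorithm under multiparty computation (MPC) is expensive. Nguyen et al. [1] propose to secret-share the first layers of a network and open their output, so that the remaining layers run in the clear. Their security argument is that an attacker would first have to learn the private layers, which is hard in the worst case from depth three on. They develop the idea for adversarial networks. In their Appendix B they apply it to denoising diffusion [2] and assert the same hardness there.

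They also note that the noisy input of the denoiser must stay secret, since averaging many noisy copies reveals a record. However, the last layers are public, so the denoiser's *prediction* is public. Attacking one architecture would leave open whether a better one repairs this leak. The private layers could, for instance, add a keyed mask to the prediction. We therefore address the following question:

*How many training records can the best possible private network protect, if its predictions are public and its loss is not too large?*

**Problem formulation.** We use the following model of Algorithm 5 of [1].

*Training protocol:* The records are $x_1,\dots,x_n\in\mathbb R^d$. Fix a level of the noise schedule with signal-to-noise ratio $\gamma=\bar\alpha/(1-\bar\alpha)$, and number the iterations that use it $1,\dots,T$. Iteration $t$ draws a uniform index $i_t$ and noise $\xi_t\sim\mathcal N(0,I)$, independently of each other and of the past. It computes
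$$y_t=\sqrt\gamma\,x_{i_t}+\xi_t,\qquad h_t=h(\theta_t,y_t).$$
Here $h$ is any measurable function. The state $\theta_t$ consists of everything the network reads besides $y_t$, including weights, keys and coins. It may depend arbitrarily on the dataset and on the past. Each record is visited $N=T/n$ times on average.

*Threat model:* The attacker is one semi-honest server. Write $\xi_t=\xi_t'+\xi_t''$, with independent Gaussian parts of covariance $(1-\nu)I$ and $\nu I$. The server sees $(i_t,\xi'_t,h_t)$. The case $\nu=0$ describes a loss evaluated in the clear. The case $\nu=1/2$ describes one of two servers that knows only its own share of the noise. We treat every $\nu\in[0,1]$.

*Loss and memory:* Define
$$\mathcal L=\frac1T\sum_t\mathbb E\|h_t-\xi_t\|^2,\qquad B=\max_t\frac1n\sum_iI(\theta_t;x_i).$$
The network's implied estimate $(y_t-h_t)/\sqrt\gamma$ of the record has mean squared error $\mathcal L/\gamma$. Our main assumption is $\mathcal L\le K\gamma d$ for an arbitrary constant $K$. For records with $\mathbb E\|x_i\|^2=d$, the estimate zero already achieves $K=1$.

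*Reconstruction:* As in [1], we use the L2 distance.

**Definition 1.1.** An attack *$\epsilon$-reconstructs* record $i$ if it outputs $\hat x_i$ with $\|\hat x_i-x_i\|\le\epsilon\sqrt d$. Its *success rate* is the expected fraction of records that it $\epsilon$-reconstructs.

A polynomial-time attack with success rate $1-\delta$ rules out $(\epsilon\sqrt d,\delta)$-reconstruction hardness in the sense of [1].

**Contributions.** Put $\kappa_d=2\log n/(\gamma d)$. For $\kappa_d<1$, define
$$B^*=-\frac d2\log(1-\kappa_d),\qquad f^*=\min\{1,B/B^*\}.\tag{1}$$
For $\kappa_d>1$, define $f^*=0$, even if $B=\infty$. Results (1) and (2) below are asymptotic, under the assumptions of Sec. 4.1.

(1) *A limit for all networks.* Suppose that the records are standard Gaussian, $\mathcal L\le K\gamma d$ and $N\gg\log n+\nu/\gamma$. One polynomial-time attack, which knows nothing about the network, has success rate at least $1-f^*-\epsilon-o(1)$ (Prop. 4). For centered laws that satisfy Talagrand's transport inequality, the same holds with $B^*$ replaced by $(\log n)/\gamma$.

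(2) *A matching example.* For Gaussian records and $\epsilon^2<1-1/K$, an explicit network with the same loss and memory limits every attack to a success rate arbitrarily close to $1-f^*$. It does so for up to $n^{\Omega(1)}(1+\nu/\gamma)$ visits per record, even against unbounded computation (Prop. 5). Thus (1) is sharp, including its constant.

(3) *A bound for every dataset and every loss.* When $\gamma$ is at most of the order of the inverse squared radius of the data, averaging recovers the centered records with an explicit error controlled by the loss (Prop. 1).

**Difference from standard privacy.** When a model is released, storing little about each record protects privacy. Here the model is hidden and its predictions on training inputs are released, and the relation is reversed. If every $\theta_t$ is $\rho_0$-zCDP [25], then $B\le\rho_0$ by convexity of relative entropy. In the setting of result (1), states with $\rho_0=o(\gamma^{-1}\log n)$ therefore *guarantee* that almost all records can be reconstructed. Similarly, a state of $S$ bits protects at most $\gamma S/\log_2n$ records, up to an arbitrarily small fraction of $n$.

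**Notations.** Logarithms are natural unless a base is shown. We write $\|\cdot\|$ for the Euclidean and operator norms, $H$ for differential entropy and $W_2$ for the Wasserstein distance. We use $x_i^\circ=x_i/\sqrt d$.

## 2 Related Work

### 2.1 Reconstruction in Distributed Training

Gradient inversion recovers inputs from parameter gradients [3], with proofs or exact recovery for particular architectures [4, 5]. Those gradients are hidden for private layers. Attacks on split learning [6, 7] use opened activations, but are evaluated empirically on particular networks. Carlini et al. [8] prove architecture-independent barriers for instance encoding by means of distinguishing attacks. Balle et al. [9] bound reconstruction under differential privacy, and Cairney-Leeming et al. [10] locate a transition in the privacy budget. We know of no earlier characterization of reconstruction over all hidden denoisers.

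### 2.2 Memorization and Diffusion Models

Memorization is usually studied as a cause of leakage from a finished diffusion model [11]. For sampling with an empirical denoiser, privacy loss concentrates at low noise [12]. Our attack works during training and uses high noise. The boundary $\kappa_d=1$ corresponds to the collapse transition of the empirical denoiser found by Biroli et al. [13]. Other work shows that *accuracy* can require memorization [14], also through strong data processing inequalities [15]. In our setting accuracy needs no memory at all, and it is privacy that requires it.

### 2.3 Identification from Compressed Records

The quantity $B^*$ is the Gaussian, small-$\gamma$ form of the storage needed to identify a record from a noisy copy. That tradeoff is due to Westover and O'Sullivan [16] and Tuncel [17]. Our contribution is to show that hiding a record costs as much as identifying it, and to make the corresponding attack efficient. The proof borrows conditioning arguments for strong converses [18], short sketches of inner products [19], and the candidate lists of list-decodable mean estimation [20].

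### 2.4 Standard Inequalities

A law $p$ satisfies $T_2$ if $W_2^2(q,p)\le2\,\mathrm{KL}(q\|p)$ for all $q$. The standard Gaussian does [21], and hence so do its 1-Lipschitz images. Under $T_2$, every 1-Lipschitz $\varphi$ has variance at most $1$ and satisfies $\Pr(\varphi-\mathbb E\varphi>s)\le e^{-s^2/2}$ [22]. We also use the following facts [23, 24].

- *Entropy power.* For independent vectors in $\mathbb R^d$, $e^{2H(X+Y)/d}\ge e^{2H(X)/d}+e^{2H(Y)/d}$.
- *Gaussian Poincaré.* For standard Gaussian $\xi$, $\operatorname{Var}\varphi(\xi)\le\mathbb E\|\nabla\varphi(\xi)\|^2$.
- *Gaussian matrices.* A standard Gaussian $a\times b$ matrix has norm above $\sqrt a+\sqrt b+s$ with probability at most $e^{-s^2/2}$.
- *Random projections.* A $q\times d$ matrix with independent $\mathcal N(0,1/q)$ entries preserves the squared norm of a fixed vector within a factor $1\pm s$, except with probability $2e^{-qs^2/8}$, for $0<s<1$.

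## 3 Proposed Attacks and Private Network

From its view, the server computes
$$u_t=\frac{h_t-\xi_t'}{\sqrt{\gamma d}}=x^\circ_{i_t}+g_t+\zeta_t,\tag{2}$$
where
$$g_t=g(\theta_t,y_t),\qquad g(\theta,y)=\frac{h(\theta,y)-y}{\sqrt{\gamma d}},\qquad \zeta_t=\frac{\xi_t''}{\sqrt{\gamma d}}.$$
We call $g_t$ the *mask*. It is the only term that the network controls.

### 3.1 Attack 0 (A0): Averaging

The first attack estimates $x_i-\bar x$, where $\bar x$ is the dataset mean, by
$$\hat x_i=\frac{\sqrt d}{N}\sum_t\Big(\mathbf 1[i_t=i]-\frac1n\Big)u_t.$$

### 3.2 Attack 1 (A1): Removing Shared Masks

Averaging is not enough in general. A network may give one mask to a whole group of records, or recognize a record on only some of its visits. A1 handles both possibilities.

Given $K\ge1$ and $0<\epsilon\le1$, set
$$\delta=\frac\epsilon4,\quad R=\frac{3\sqrt K}{\delta},\quad\eta=\frac{\epsilon^2}{16},\quad k=\Big\lceil\frac{R^2}{\eta^2}\Big\rceil,\quad\mu=\frac{\eta^2}{128R^2}.$$
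Let $J$ be the size of a fixed $\eta$-net inside the radius-$R$ ball of $\mathbb R^k$, and let $m=\lceil20JR^6/(\mu^4\delta)\rceil$. All of these are constants. Let $\mathcal T_i=\{t:i_t=i\}$.

**I. Candidates.** For each $i$, form the matrix with rows $u_t$, $t\in\mathcal T_i$. Take the span of its top $k$ right singular vectors, and place a copy $a_{i1},\dots,a_{iJ}$ of the net in this span.

**II. Cleaning.** Give each candidate a polyhedron $P_{ij}$, initially $\mathbb R^d$. Let $c_{ij}$ be the Euclidean projection of $a_{ij}$ onto $P_{ij}$. Repeat the following while possible:

1. Find a current vector $b=c_{i'j'}$ such that $|\langle b,c_{ij}\rangle|>\mu$ for more than $m$ pairs $(i,j)$.
2. For all those pairs, add the constraint $|\langle b,\cdot\rangle|\le\mu/2$ to $P_{ij}$ and recompute $c_{ij}$.

**III. Selection.** For each $i$, choose a uniform $t\in\mathcal T_i$. Output $\sqrt d\,c_{ij}$ for the $j$ that minimizes $\|u_t-c_{ij}\|$. Output zero if $\mathcal T_i$ is empty.

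We show below that Stage II has $O(n)$ rounds and that every polyhedron has $O(1)$ constraints. A1 therefore runs in polynomial time for fixed $K$ and $\epsilon$.

### 3.3 The Fingerprint Network

This network protects records $1,\dots,n_0$. Fix $K>1$ and a small $\beta\in(0,1)$, and set
$$\sigma^2=K-1,\qquad\rho^2=(1+\beta)^2\kappa_d<1,\qquad\tau=(1+\beta/2)\sqrt{2\log n}.$$
For each $j\le n_0$, the state holds a fingerprint $v_j=\rho x_j+\sqrt{1-\rho^2}\,v_j'$ and a secret pad $w_j$. The vectors $v_j'$ and $w_j$ are independent standard Gaussians. The state never changes.

On input $y$, the network computes the scores
$$s_j(y)=\frac{\langle y,v_j\rangle}{\|v_j\|\sqrt{1+\gamma}}.$$
It selects the index $j(y)$ with the largest score if that score exceeds $\tau$. Otherwise it selects $j(y)=0$, with $w_0=0$. Its output is
$$h(\theta,y)=\frac{y+\sqrt\gamma\,\sigma w_{j(y)}}{1+\gamma}.$$

## 4 Limits of Reconstruction Hardness

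We first state the asymptotic assumptions and analyze A0, which does not need them. We then bound how often a mask can be specific to the record being visited. This bound yields the guarantee for A1. Finally, we show that the fingerprint network matches it.

### 4.1 Assumptions

In Secs. 4.3–4.5, $d\to\infty$ and the parameters $n,\gamma,\nu,T,B$ may depend on $d$. We assume the following.

1. The records are i.i.d. from a centered law $p$ that satisfies $T_2$.
2. $\log d=O(\log n)$ and $\log n=o(d)$.
3. $\gamma\to0$ and $\nu=o(\gamma d)$.
4. $\kappa_d\to\kappa\in[0,\infty]$, with $\kappa\ne1$.

If $p=\mathcal N(0,I)$, let $f=f^*$. For other $p$, let $f=\min\{1,\gamma B/\log n\}$ when $\kappa<1$, and $f=0$ when $\kappa>1$.

Concentration gives $\mathbb E\|x_i\|^2\le d$. With probability $1-o(1)$, it also gives $\|x_i\|\le\sqrt d+2\sqrt{\log n}$ and $|\langle x_i,x_j\rangle|\le\|x_j\|\sqrt{6\log n}$ for all $i\ne j$. On this event,
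$$\max_i\|x_i^\circ\|\le1+o(1),\qquad\max_{i\ne j}|\langle x_i^\circ,x_j^\circ\rangle|=o(1).\tag{3}$$

### 4.2 Reconstruction of Arbitrary Datasets

**Proposition 1.** *Fix any dataset. Let $\Sigma$ be its covariance matrix and $r=\max_i\|x_i-\bar x\|$. For every network, A0 satisfies*
$$\Big(\frac1n\sum_i\mathbb E\|\hat x_i-(x_i-\bar x)\|^2\Big)^{1/2}\le e^{3\gamma r^2/4}\|\Sigma\|^{1/2}\big(\sqrt{\mathcal L}+\sqrt{\gamma\operatorname{tr}\Sigma}\big)+\frac{\sqrt{\mathcal L}+\sqrt{\nu d}}{\sqrt{\gamma N}}.$$

*Proof.* Put $\tilde x_i=x_i-\bar x$ and $e_t(y)=h(\theta_t,y+\sqrt\gamma\bar x)-y$. Let $\mathbb E_i$ integrate $y$ against $\mathcal N(\sqrt\gamma\tilde x_i,I)$, and let $\mathbb E_0$ integrate it against $\mathcal N(0,I)$. Write $b_{ti}=\mathbb E_ie_t$ and $\bar b_t=\frac1n\sum_ib_{ti}$.

Conditioning each summand of A0 on the past gives
$$\hat x_i-\tilde x_i=\frac1{T\sqrt\gamma}\sum_t(b_{ti}-\bar b_t)+M_i,$$
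where $M_i$ is a sum of martingale differences. Since $\sum_i(\mathbf 1[i_t=i]-1/n)^2\le1$,
$$\frac1n\sum_i\mathbb E\|M_i\|^2\le\frac1{\gamma NT}\sum_t\mathbb E\|h_t-\xi_t'\|^2\le\frac{(\sqrt{\mathcal L}+\sqrt{\nu d})^2}{\gamma N}.$$

For the other term, let $L_i(y)=\exp(\sqrt\gamma\langle y,\tilde x_i\rangle-\gamma\|\tilde x_i\|^2/2)$. Under $\mathbb E_0$, the functions $L_i-1$ have Gram matrix $G_{ij}=e^{\gamma\langle\tilde x_i,\tilde x_j\rangle}-1$. By Schur's bound for entrywise products of positive semidefinite matrices,
$$\|G\|\le\sum_{l\ge1}\frac{\gamma^l}{l!}r^{2l-2}\,n\|\Sigma\|\le\gamma n\|\Sigma\|e^{\gamma r^2}.$$
Consequently,
$$\frac1n\sum_i\|b_{ti}-\bar b_t\|^2\le\frac1n\sum_i\|\mathbb E_0[(L_i-1)e_t]\|^2\le\gamma\|\Sigma\|e^{\gamma r^2}\,\mathbb E_0\|e_t\|^2.$$
Since $\sum_i\tilde x_i=0$, Jensen's inequality gives $\frac1n\sum_iL_i\ge e^{-\gamma r^2/2}$. Hence $\mathbb E_0\|e_t\|^2\le e^{\gamma r^2/2}\frac1n\sum_i\mathbb E_i\|e_t\|^2$.

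At the actual centered input, $e_t=h_t-\xi_t-\sqrt\gamma\tilde x_{i_t}$. Its root mean square over the run is at most $\sqrt{\mathcal L}+\sqrt{\gamma\operatorname{tr}\Sigma}$. Averaging over $t$ and applying the triangle inequality completes the proof. □

**Remarks.** If $\|\Sigma\|\to1$, $\gamma r^2\to0$, $\gamma N\to\infty$ and $\mathcal L=O(d)$, the squared error per coordinate is at most $\mathcal L/d+o(1)$. This is tight for Gaussian records with $n\gg d$. A network can output zero on a fraction $\ell$ of the coordinates and copy $y$ on the others. This hides the former at loss at most $(\ell+\gamma)d$.

The schedule of [2] ends at $\gamma\approx4\cdot10^{-5}$. Consider any data in $[-1,1]^{784}$ and any network that is at least as accurate there as guessing $\bar x$. The square of the first term is then at most $2\cdot10^{-4}\|\Sigma\|\operatorname{tr}\Sigma$.

### 4.3 The Cost of Recognizing a Record

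Recognizing one of $n$ records takes about $\log n$ nats of evidence. The next proposition bounds how often limited side information can provide that much.

**Proposition 2.** *Let $x\sim p$, and let $V$ satisfy $I(V;x)\le B+O(\log n)$. Let $y=\sqrt\gamma x+\xi$, with $\xi\sim\mathcal N(0,I)$ independent of $(V,x)$. There is a density $p_0$ such that $\iota=\log\big(p(y\mid V)/p_0(y)\big)$ satisfies*
$$\Pr(\iota>L)\le f+o(1)\qquad\text{whenever }L=(1-o(1))\log n.$$

*Proof.* **For $\kappa>1$:** Take $p_0$ to be the standard Gaussian density. The ratio $p(y\mid V)/p(y\mid x)$ has mean one, so it exceeds $e^{\sqrt{\log n}}$ with probability $o(1)$. Moreover,
$$\log\frac{p(y\mid x)}{p_0(y)}=\frac\gamma2\|x\|^2+\sqrt\gamma\langle x,\xi\rangle.$$
The last term has variance at most $\gamma d=O(\log n)$. By (3), $\iota\le(1/\kappa+o(1))\log n$ with probability $1-o(1)$. This proves the claim.

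**For $\kappa<1$ and general $p$:** Take $p_0$ to be the density of $y$. For a law $q$ of $x$, let $q_y$ be the resulting law of $y$. Joint convexity of relative entropy along an optimal coupling, followed by $T_2$, gives
$$\mathrm{KL}(q_y\|p_0)\le\frac\gamma2W_2^2(q,p)\le\gamma\,\mathrm{KL}(q\|p).$$
Apply this to the conditional law of $x$ given $V$. Since $\gamma\to0$, we get $\mathbb E\iota\le\gamma B+o(\log n)$. Also $\Pr(\iota<-s)\le e^{-s}$, so the negative part of $\iota$ has mean at most one. Markov's inequality proves the claim. It also settles the Gaussian case with $\kappa=0$, where $B^*\sim(\log n)/\gamma$.

**For $0<\kappa<1$ and Gaussian $p$:** Keep the same $p_0$. Now $\gamma d=\Theta(\log n)$ and $B^*=\Theta(d)$, and we may assume $B\le B^*$. Let $\bar\iota=\mathbb E[\iota\mid V,x]$. We have
$$\nabla_y\iota=\sqrt\gamma\big(\mathbb E[x\mid y,V]-\mathbb E[x\mid y]\big),$$
so the Poincaré inequality gives $\mathbb E(\iota-\bar\iota)^2\le\gamma d$. The event $\mathcal E=\{\bar\iota>L-(\log n)^{3/4}\}$ therefore has probability $\pi\ge\Pr(\iota>L)-o(1)$. It suffices to bound $\pi$ along subsequences on which it is bounded away from zero.

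Condition on $\mathcal E$, and write $\mathbb E'$ for the conditional expectation. The event depends only on $(V,x)$, so $\xi$ remains an independent standard Gaussian. Let $q$ be the law of $x$ given $V$ and $\mathcal E$, and put
$$D=\mathrm{KL}(q\|p),\qquad s=\mathbb E_q\|x\|^2/d-1.$$
Revealing $\mathbf 1_{\mathcal E}$ adds at most $\log2$ nats about $x$. This and Cauchy–Schwarz give
$$\pi\,\mathbb E'D\le B+o(d),\qquad|\mathbb E's|\le\sqrt{2/(\pi d)}=o(1).\tag{4}$$

We have $H(q)=\frac d2\log(2\pi e)+\frac{ds}2-D$, where $\pi$ in this one formula is the circle constant. The entropy power inequality then yields
$$\mathrm{KL}(q_y\|p_0)\le\frac d2\log\frac{1+\gamma}{1+\gamma e^{s-2D/d}}+\frac{\gamma ds}{2(1+\gamma)}.$$
The right side is concave in $(s,D)$. By Gibbs' inequality, $\mathbb E'\iota\le\mathbb E'\mathrm{KL}(q_y\|p_0)$. Jensen's inequality, (4) and $\gamma\to0$ now give
$$(1-o(1))\log n\le\mathbb E'\iota\le\frac{\gamma d}2\big(1-e^{-2\mathbb E'D/d}+o(1)\big).$$
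Thus $\mathbb E'D\ge(1-o(1))B^*$, and (4) gives $\Pr(\mathcal E)\le B/B^*+o(1)$. □

We want to apply this bound to the errors of our own attack, which depend on the entire dataset and transcript. The next proposition allows such dependence. Its proof compresses the relevant directions to $O(\log n)$ nats per record, which is negligible compared with $B^*$.

**Proposition 3.** *Fix constants $R,\eta,J,m'$. Let $z_{ij}$, for $i\le n$ and $j\le J$, be vectors of norm at most $2R$ that may depend on the whole run. Suppose that, in every run,*
$$\#\{i:\max_j|\langle g,z_{ij}\rangle|>\eta/4\}\le m'\qquad\text{for every }\|g\|\le R.\tag{5}$$
*If $N/\log n\to\infty$, then the expected fraction of iterations with*
$$\|g_t\|\le R\quad\text{and}\quad\max_j|\langle g_t,z_{i_tj}\rangle|>\eta\tag{6}$$
*is at most $f+o(1)$.*

*Proof.* **Compressing the directions.** Independently of the run, draw a $q\times d$ matrix $\Phi$ with independent $\mathcal N(0,1/q)$ entries. Here $q=\lceil A_0\log n\rceil$ for a large constant $A_0$. Fix an $\eta/(24R)$-net of the radius-$3R$ ball in $\mathbb R^q$, of size $e^{O(q)}$. Round each $\Phi z_{ij}$ to a nearest net point, and let the *label* $\lambda_i$ be the list of these $J$ points. A label has at most $n^A$ possible values, for a constant $A$.

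Say that a label *accepts* $g$ if $\|g\|\le R$ and one of its points has inner product above $\eta/2$, in absolute value, with $\Phi g$.

Fix $\|g\|\le R$ and $z_{i1},\dots,z_{iJ}$. By the projection bound and polarization, with probability at least $1-1/n$ all their images have norm at most $3R$ and all their inner products change by at most $\eta/8$. Rounding adds at most $\eta/8$. On this event, the label accepts if $\max_j|\langle g,z_{ij}\rangle|>\eta$, and rejects if that maximum is at most $\eta/4$.

It therefore suffices to bound the expected fraction of iterations in which $\lambda_{i_t}$ accepts $g_t$.

**Passing to a fresh visit.** Fix $\Phi$ and a deterministic tuple of $n$ labels. The acceptance indicators, minus their expectations given the past, are bounded martingale differences. By the Azuma–Hoeffding inequality, their average exceeds $\sqrt{A\log n/N}=o(1)$ with probability at most $n^{-2An}$. There are at most $n^{An}$ tuples. So with probability $1-o(1)$ the bound holds for all tuples, including the actual one.

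Hence it suffices to bound, uniformly in $t$, the probability that $\lambda_i$ accepts $g(\theta_t,y)$. Here $y=\sqrt\gamma x_i+\xi$, and the uniform index $i$ and the noise $\xi$ are independent of the whole run and of $\Phi$.

Set $x=x_i$ and $V=(\Phi,\theta_t,\lambda_i)$. Then $x\sim p$ and
$$I(V;x)\le I(\theta_t;x)+A\log n\le\frac1n\sum_lI(\theta_t;x_l)+A\log n\le B+A\log n.$$
Thus Prop. 2 applies.

**Acceptance needs evidence.** Consider a second experiment in which $y$ is redrawn from $p(y\mid\theta_t)$, independently of everything else given $\theta_t$. In it, both $i$ and $\Phi$ are independent of $g(\theta_t,y)$ and the family $(z_{lj})$. By (5), acceptance has probability at most $(m'+1)/n$.

The likelihood ratio of $(V,y)$ between the two experiments is $p(y\mid V)/p(y\mid\theta_t)$. With $a=\sqrt{\log n}$, the first experiment therefore satisfies
$$\Pr\Big(\text{accept and }\frac{p(y\mid V)}{p(y\mid\theta_t)}\le ne^{-a}\Big)\le(m'+1)e^{-a}.$$
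Also $\Pr\big(p(y\mid\theta_t)<e^{-a}p_0(y)\big)\le e^{-a}$. Together these give
$$\Pr(\text{accept})\le\Pr(\iota>\log n-2a)+o(1)\le f+o(1).$$
Applying this to the worst $t$ for each $d$ gives the required uniformity. □

### 4.4 Reconstruction under an Arbitrary Private Network

**Proposition 4.** *Fix $K\ge1$ and $0<\epsilon\le1$. Under the assumptions of Sec. 4.1, suppose that $\mathcal L\le K\gamma d$ and $N/(\log n+\nu/\gamma)\to\infty$. Then A1 has success rate at least $1-f-\epsilon-o(1)$.*

*Proof.* Let $Z_i$ be the matrix with rows $\zeta_t$, $t\in\mathcal T_i$. Let $\mathcal G$ be the event that (3) holds and that, for all $i$,
$$|\mathcal T_i|=(1+o(1))N,\qquad\frac{\|Z_i\|^2}{|\mathcal T_i|}\le\frac{2\nu}{\gamma d}+\frac{8\nu}{\gamma|\mathcal T_i|}=o(1).\tag{7}$$
Chernoff's bound and the Gaussian matrix bound with $s=\sqrt d$ give $\Pr(\mathcal G)=1-o(1)$. We work on $\mathcal G$.

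**The candidates cover all large averages.** Call record $i$ *regular* if
$$\sum_{t\in\mathcal T_i}\|x_i^\circ+g_t\|^2\le|\mathcal T_i|K/\delta.$$
The loss assumption says that $\sum_t\mathbb E\|x^\circ_{i_t}+g_t\|^2\le KT$. So the expected fraction of irregular records is at most $\delta+o(1)$.

For a regular record, (2) and (7) bound the singular values of the Stage I matrix by
$$\sigma_1\le\sqrt{|\mathcal T_i|}\big(\sqrt{K/\delta}+o(1)\big),\qquad\sigma_{k+1}\le\sqrt{|\mathcal T_i|}\big(\sqrt{K/(\delta k)}+o(1)\big).$$
Consider the average of any $\delta|\mathcal T_i|$ or more of its rows. This average has norm at most $R/3+o(1)$. Its distance from the chosen subspace is at most $\eta/3+o(1)$. Hence it lies within $2\eta$ of some candidate $a_{ij}$.

**Cleaning rarely excludes the true record.** Every $P_{ij}$ contains zero, so $\|c_{ij}\|\le R$ and $\|a_{ij}-c_{ij}\|\le R$ throughout. A new constraint moves $c_{ij}$ by at least $\mu/(2R)$. The new point lies in the old polyhedron, so $\|a_{ij}-c_{ij}\|^2$ grows by at least $\mu^2/(4R^2)$. Each pair thus receives at most $4R^4/\mu^2$ constraints, and there are at most $4nJR^4/(\mu^2m)$ rounds. These two bounds do not use $\mathcal G$.

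Suppose $\|b\|\le R$ and $|\langle b,x_i^\circ\rangle|>\mu/2$ for $s$ records. Summing these records with suitable signs and using (3) gives
$$s^2\mu^2/4\le R^2\big((1+o(1))s+o(1)s^2\big),\qquad\text{so}\qquad s\le5R^2/\mu^2.\tag{8}$$
Call record $i$ *cut* if $x_i^\circ\notin P_{ij}$ for some $j$ at the end. Each round cuts at most $5R^2/\mu^2$ records. By the choice of $m$, at most $\delta n$ records are cut.

Let $z_{ij}=c_{ij}-x_i^\circ$ be the final errors. They have norm at most $2R$. For a record that is not cut, the projection inequality gives
$$\|z_{ij}\|^2\le\langle a_{ij}-x_i^\circ,z_{ij}\rangle.\tag{9}$$

**The errors satisfy (5).** Suppose $\|g\|\le R$ and $|\langle g,c_{ij}\rangle|>\eta/8$ for $s$ pairs. At termination, each $c_{ij}$ has inner product above $\mu$ in absolute value with at most $m$ of these vectors. A signed sum therefore gives
$$s^2\eta^2/64\le R^2(smR^2+s^2\mu),\qquad\text{so}\qquad s\le128mR^4/\eta^2.$$
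Since $\eta/8\ge\mu/2$, (8) shows that at most $5R^2/\mu^2$ records have $|\langle g,x_i^\circ\rangle|>\eta/8$. Thus (5) holds with a constant $m'$. Set all $z_{ij}$ to zero outside $\mathcal G$, so that Prop. 3 applies.

**Enough visits are clean.** Call iteration $t$ *clean* if
$$|\langle u_t-x^\circ_{i_t},z_{i_tj}\rangle|\le2\eta\qquad\text{for all }j.$$
By (2), an iteration that is not clean is of one of three kinds.

- It satisfies (6). The expected fraction of these is at most $f+o(1)$.
- It has $\|g_t\|>R$. Then $\|x_{i_t}^\circ+g_t\|>\sqrt K/\delta$, so the expected fraction is at most $\delta^2\le\delta$.
- It has $|\langle\zeta_t,z_{i_tj}\rangle|>\eta$ for some $j$. By (7), the fraction is $o(1)$, because $J$, $R$ and $\eta$ are constants.

Let $q_i$ be the fraction of clean visits to record $i$, set to zero outside $\mathcal G$. We have shown that $\mathbb E\frac1n\sum_iq_i\ge1-f-\delta-o(1)$.

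**A clean visit selects an accurate candidate.** Let $i$ be regular and not cut, with $q_i\ge\delta$. The average of its clean rows lies within $2\eta$ of some $a_{ij}$. By (9),
$$\|z_{ij}\|^2\le2\eta\|z_{ij}\|+2\eta,\qquad\text{so}\qquad\|z_{ij}\|^2\le4\eta^2+4\eta\le8\eta.$$
Suppose that Stage III picks a clean $t$ and selects $j'$. Expanding $\|u_t-c_{ij'}\|^2\le\|u_t-c_{ij}\|^2$ gives
$$\|z_{ij'}\|^2\le\|z_{ij}\|^2+2\langle u_t-x_i^\circ,z_{ij'}-z_{ij}\rangle\le16\eta=\epsilon^2.$$
So every regular record that is not cut is $\epsilon$-reconstructed with conditional probability at least $q_i-\delta$. The success rate is at least $1-f-4\delta-o(1)$, and $4\delta=\epsilon$. □

**Remarks.** The attack never learns or queries the private layers, so hardness of learning them is no obstacle to it. Keys and random weights that are independent of the data contribute nothing to $B$. The memory bound concerns one state at a time, so the result also covers networks that memorize different records at different times.

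### 4.5 Privacy under the Fingerprint Network

**Proposition 5.** *Under the assumptions of Sec. 4.1, let $p=\mathcal N(0,I)$ and $\kappa<1$. Fix $K>1$, $0<\epsilon<\sqrt{1-1/K}$ and $\delta>0$. There is a constant $\omega>0$ such that, for every budget $B$, a fingerprint network has the following properties.*

1. *It satisfies $\mathcal L\le K\gamma d$ and $I(\theta;x_1,\dots,x_n)\le nB$.*
2. *If $N\le n^\omega(1+\nu/\gamma)$, every attack has success rate at most $1-f^*+\delta+o(1)$, regardless of its running time.*

*Proof.* **Memory and loss.** One fingerprint carries $B_\beta=-\frac d2\log(1-\rho^2)$ nats. Choose $\beta$ so small that $(1+\beta)^2\kappa<1$ and $B_\beta\le(1+\delta)B^*$ for large $d$. Take $n_0=\lfloor n\min\{1,B/B_\beta\}\rfloor$. The memory bound holds, and $n_0/n\ge f^*-\delta-o(1)$.

The pads are independent of the record, the noise and the selected index. Hence
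$$\mathcal L\le\frac{\gamma d(1+\sigma^2)+\gamma^2d}{(1+\gamma)^2}\le K\gamma d.$$

**Recognition errors.** On a visit to a record other than $j$, the score $s_j$ is standard Gaussian. It exceeds $\tau$ with probability at most $n^{-1-\beta}$.

On a visit to $j$, conditionally on $v_j$, the score is Gaussian with variance at most one and mean $\rho\|v_j\|\sqrt{\gamma/(1+\gamma)}$. Except with probability $e^{-\Omega(d)}$, this mean is at least $(1+3\beta/4)\sqrt{2\log n}$. So the score is at most $\tau$ with probability at most $2n^{-\beta^2/16}$.

Fix $i\le n_0$. Call iteration $t$ *faulty* if $i_t=i$ and $j(y_t)\ne i$, or if $i_t\ne i$ and $s_i(y_t)>\tau$. With $\omega=\beta^2/48$, the expected number of faulty iterations is at most $4Nn^{-3\omega}$. By Markov's inequality, with probability at least $1-4n^{-\omega}$ there are at most
$$F=\lfloor n^{-\omega}(1+\nu/\gamma)\rfloor$$
of them. Either $F=0$, or $\nu>0$ and $F\gamma/\nu=o(1)$.

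**Secrecy for a fixed pattern of errors.** A *pattern* lists at most $F$ iterations and prescribes a selected index for each. Since $1/\gamma\le d$ and $\log d=O(\log n)$, the number of patterns is at most
$$(T(n+1)+1)^F=e^{o(d)}.$$

For a fixed pattern, define a modified view by changing how the index is selected.

- At listed iterations, use the prescribed index.
- At other visits to record $i$, select $i$.
- At all remaining iterations, select as usual but without fingerprint $i$.

The real view equals the modified view for the pattern of its own faulty iterations, whenever there are at most $F$ of them.

Now give the attacker all indices $i_t$, all known noise, and the hidden noise outside the pattern. Give it also all other records, fingerprints and pads, and the sum $x_i+\sigma w_i$. These determine the modified view outside the pattern. Each listed iteration then reveals at most one observation $\pm\sqrt\gamma x_i+\xi_t''$, with independent noise.

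The posterior of $x_i$ is therefore an isotropic Gaussian with variance per coordinate at least
$$\big(1+\sigma^{-2}+F\gamma/\nu\big)^{-1}=1-1/K-o(1),$$
where $F\gamma/\nu$ is read as zero if $F=0$. This variance exceeds $\epsilon^2$ by a constant. Every ball of radius $\epsilon\sqrt d$ thus has posterior probability $e^{-\Omega(d)}$.

A union bound over patterns shows that any attack on the real view $\epsilon$-reconstructs $x_i$ with probability at most $4n^{-\omega}+e^{o(d)-\Omega(d)}=o(1)$. This holds uniformly for $i\le n_0$, which proves the claim. □

**Remarks.** Props. 4 and 5 both apply when $\log n+\nu/\gamma\ll N\le n^\omega(1+\nu/\gamma)$. In this range they determine the optimal protected fraction as $f^*$, up to their arbitrarily small slack.

On a fresh Gaussian record, no fingerprint is selected except with probability $n^{-\beta}$. The network then equals the optimal population denoiser $y/(1+\gamma)$.

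The bounds on recognition errors remain valid when $\gamma$ increases with the fingerprints fixed. If the total number of iterations is at most $n^{1+\omega}$, the proof with $F=0$ therefore covers a whole schedule whose smallest ratio is $\gamma$.

## 5 Conclusion

We determined how far private layers can improve partially private diffusion training, for Gaussian records at high noise and loss $O(\gamma d)$. A network can hide as many records as it has the memory to recognize, and asymptotically no more. When the noise makes recognition impossible, no architecture protects a constant fraction of the records. In particular, the reconstruction hardness asserted for diffusion training in [1] does not hold in this setting for any number of private layers.

**Limitations.** The sharp result is asymptotic and uses exact arithmetic, and the constants of A1 are exponential in a polynomial of $K/\epsilon$. Natural images need not satisfy $T_2$ at a useful scale. Only Prop. 1 applies to them without a distributional assumption, and it recovers records up to their common mean. We report no experiments, and we make no claim about the adversarial-network protocols of [1].

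The fingerprint network shows tightness and is not claimed to arise from gradient descent. Its memory is measured by mutual information, so its pads are free.

The attack also needs $i_t$ to be independent of $\theta_t$. If a protocol passed the index to the private computation, it could select a pad with no fingerprint at all. A repair along these lines would change the protocol and not only the network.

**Future work.** The sharp tradeoff remains open for losses much larger than $\gamma d$, for sampling without replacement, and for protocols that open only a sum of predictions over a batch.
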